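\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\epr}{\hfill$\Box$\medskip}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BD}{\mathbb{D}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Spatial means for compositional data:\\
two impossibility theorems and a construction in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rules that turn compositions observed at finitely many sites into a map of compositions honoring the data. No random field, covariance function or invariance is assumed. The axioms are reflexivity, marginal stability, continuity of the map, and a spatial form of Kolmogorov's associativity: a new observation that agrees with the map leaves the map unchanged. Suppose that there are at least three parts and that space has dimension at least two. We first show that no rule defined on the whole simplex satisfies these axioms. Second, if the map must also depend continuously on the sites, the impossibility persists when the data are confined to any open set of compositions, however small. The reason is that every continuous, associative linear interpolation scheme that depends continuously on the sites has unbounded Lebesgue constants, whether or not it comes from a symmetric kernel. Third, continuity in the sites cannot be omitted from this statement. In the plane we construct a scheme without it whose Lebesgue constant is at most $3+\varepsilon$ for all designs. It satisfies the four axioms whenever each part varies by a factor smaller than two.
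\end{abstract}

\section{Introduction}

The subject of this work is the mapping of compositional data, such as fractions of soil types or of minerals. A composition with $p$ parts is a point of the simplex
\[
\BS^{p-1}=\{(x^1,\dots,x^p):\ x^k\ge 0,\ x^1+\dots+x^p=1\}.
\]
\citet{AM} asked which means of a sample of compositions are marginally stable, in the sense that the mean of a part depends on the observations of that part only. For $p\ge3$, they showed that the reflexive ones are weighted averages with weights common to all parts. Similar characterizations are known for the pooling of probabilities \citep{AW,McConway}. Allard and Marchant related common weights to the proportional covariance model, and compared the resulting restriction to the theorem of \citet{Arrow}. Their conclusion still leaves a method available, namely kriging with a single correlation function. It may produce negative fractions, and they discussed ways of repairing this for a given data set.

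A map requires such a mean at every location, and each of the usual methods then gives something up. Kriging the raw parts can leave the simplex. Constrained kriging \citep{Walvoort} and kriging after a log-ratio or power transformation \citep{Aitchison,Clarotto} lose marginal stability. Inverse distance weighting \citep{Shepard} has neither defect, but it has another one. Take $(0.6,0.3,0.1)$ at abscissa $0$ and $(0.1,0.3,0.6)$ at abscissa $3$. Inverse squared distances predict $(0.5,0.3,0.2)$ at $1$ and $(0.2,0.3,0.5)$ at $2$. Suppose that a new sample at $1$ confirms the prediction exactly. The first part at $2$ then moves from $0.2$ to $1/3$. Kriging never behaves in this way. We call the property that fails here associativity, after the axiom of \citet{Kolmogorov}. For scalar interpolation it appears as the stability principle of \citet{CMS}.

Two questions follow. Is there any method, statistical or not, that avoids all these defects? If not, does it help to know that the data lie far from the boundary of the simplex?

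The closest earlier results concern particular classes of methods. Positivity of kriging weights was studied by \citet{Matheron}. Nonnegative associative weights are hitting distributions of a Markov chain, and the question of when a L\'evy process hits points was settled by \citet{Kesten} and \citet{Bretagnolle}. For data far from the boundary, what matters is the sum of the absolute weights, or Lebesgue constant. \citet{VB} raised the problem of its boundedness for kriging, and \citet{HNW} proved boundedness for certain kernels and quasi-uniform sites. These works use either a symmetric kernel or translation invariance. The axioms provide neither.

Our first result answers the first question negatively, for $p\ge3$ and in every dimension $d\ge2$, among rules that produce continuous maps. Our second result gives the same answer to the second question, for rules that also depend continuously on the sites. Our third result is that, without this last requirement, the answer to the second question becomes positive in the plane.

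Section~\ref{sec:axioms} states the axioms and reduces them to conditions on weights. Section~\ref{sec:imp} contains the impossibility theorems and Section~\ref{sec:pos} the existence theorem. They are discussed in Section~\ref{sec:disc}. The main proofs are in the Appendices.

\section{Axiomatic definition of spatial means}
\label{sec:axioms}

\subsection{The axioms}

Let $D\subset\BR^d$ be the study region and $\Omega\subset\BS^{p-1}$ the set of admissible observations. A \emph{design} is a finite nonempty set $A\subset D$. A \emph{rule on $\Omega$} assigns to each design $A$ and each data set $\bx=(\bx_a)_{a\in A}\in\Omega^A$ a map
\[
\bM_A(\bx;\cdot):D\to\BS^{p-1},\qquad\text{with }\bM_A(\bx;a)=\bx_a\text{ for }a\in A.
\]
Predictions must be compositions, but they need not belong to $\Omega$. We consider the following conditions.
\begin{enumerate}
\item[S1] \emph{Reflexivity:} if all data are equal, the map is constant.
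\item[S2] \emph{Marginal stability:} for given $A$ and $s$, the part $M^k_A(\bx;s)$ depends only on $(x^k_a)_{a\in A}$.
\item[S3] \emph{Continuity of the map:} $\bM_A(\bx;s)$ is continuous in $s$.
\item[S4] \emph{Associativity:} if $A\subset B$ and $\bx'_b=\bM_A(\bx;b)\in\Omega$ for all $b\in B$, then $\bM_B(\bx';\cdot)=\bM_A(\bx;\cdot)$.
\end{enumerate}
A further condition will be imposed in some statements.
\begin{enumerate}
\item[S5] \emph{Continuity in the sites:} when $A$, the target $s$ and the data values are fixed, $\bM_{A\cup\{y\}}(\bx;s)$ is continuous in $y\in D\setminus A$.
\end{enumerate}

\subsection{Reduction to weights}

A \emph{scheme} on $D$ is a family of linear operators, one for each design,
\[
H_Az(s)=\sum_{a\in A}h_A(s,a)\,z_a,\qquad z\in\BR^A,
\]
with two properties. First, $H_Az$ is continuous, equals $z$ on $A$, and is constant when $z$ is constant. Second, the ranges $V_A$ of the operators are nested: $V_A\subset V_B$ for $A\subset B$. A function of $V_A$ is thus determined by its values on $A$. For a function $f$ on $D$ we write $H_Af$ for $H_A(f|_A)$. We set
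\[
\|H_A\|=\sup_s\sum_{a\in A}|h_A(s,a)|,\qquad \Lambda=\sup_A\|H_A\|.
\]
Since the weights add up to one, $\Lambda=1$ holds exactly when they are all nonnegative. A scheme is \emph{site-continuous} if, for all $A$ and $s$, the weights $h_{A\cup\{y\}}(s,y)$ and $h_{A\cup\{y\}}(s,a)$, $a\in A$, are continuous in $y\in D\setminus A$.

\begin{lem}\label{lem:red}
Let $p\ge3$, and suppose that $\Omega$ contains a set $\bc+\tau\BS^{p-1}$ with $\tau>0$. For data in this set, a rule satisfying S1--S4 applies one and the same scheme to each part. This scheme has $\Lambda\le1/\tau$, and it is site-continuous if S5 holds.
\end{lem}

\noindent\textbf{Proof.} Linearity is obtained as in \citet[Theorem 2]{AM}. Fix $A$ and $s$. By S2, $M^k_A=c^k+\tau\varphi_k(v)$, where $v_a=(x_a^k-c^k)/\tau$ and $\varphi_k$ is a bounded function on $[0,1]^A$. By S1, $\varphi_k(0)=0$ and $\varphi_k(1)=1$. For distinct $j,k,l$ and $v+w\le1$, the sum constraint gives
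\[
\varphi_k(v)+\varphi_l(w)=1-\varphi_j(1-v-w)=\varphi_k(v+w).
\]
So the $\varphi_k$ coincide. Being additive and bounded, they are linear. Let $h_A(s,a)$ be their coefficients. As $v$ varies, $M_A^k$ covers an interval of length $\tau\sum_a|h_A(s,a)|$, which is at most $1$. The continuity properties pass to the coefficients. Finally, given $A\subset B$, data close enough to the center of $\bc+\tau\BS^{p-1}$ have their predictions on $B$ in this set. By S4 and linearity, $H_BH_A=H_A$. \epr

\section{Impossibility theorems}
\label{sec:imp}

We first state the result for schemes, without reference to compositions.

\begin{theo}[Associative linear interpolation]\label{th:lin}
Consider any scheme on $[0,1]^d$, with $d\ge2$.
\begin{enumerate}
\item[A)] Some of its weights are negative.
\item[B)] If it is site-continuous, then $\Lambda=\infty$. More precisely, $\sup_{A\supset O}\|H_A\|=\infty$ for every design $O$.
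\end{enumerate}
\end{theo}

Part A is proved in Appendix A by counting the steps of a martingale in two ways. Negative weights destroy this argument. In Appendix B we show instead that bounded weights would force interpolants to jump across many thin strips, at every scale. An expansion along randomly ordered sites then shows that continuity in the sites does not allow so many jumps.

Under the assumption of part B, one can choose increasing designs $A_n$ with dense union and $\|H_{A_n}\|\to\infty$. By the Banach--Steinhaus theorem, some continuous function has interpolants that are unbounded in the uniform norm. This is an analogue, for all such schemes, of the theorem of \citet{Faber} on polynomial interpolation.

\begin{theo}[Impossibility for compositions]\label{th:imp}
Let $p\ge3$ and $d\ge2$, and let $D\subset\BR^d$ have nonempty interior.
\begin{enumerate}
\item[A)] No rule on $\Omega=\BS^{p-1}$ satisfies S1--S4.
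\item[B)] If $\Omega$ has nonempty interior in $\BS^{p-1}$, no rule on $\Omega$ satisfies S1--S5.
\end{enumerate}
\end{theo}

\noindent\textbf{Proof.} Restrict the designs and the targets to a cube in $D$. Lemma~\ref{lem:red} gives a scheme with $\Lambda=1$ in case A, and a site-continuous scheme with $\Lambda<\infty$ in case B. Both contradict Theorem~\ref{th:lin}. \epr

Familiar methods show where the hypotheses are needed. For $d=1$, piecewise linear interpolation, extended by constants, satisfies S1--S5. In any dimension, inverse distance weighting satisfies all the axioms but S4. Now fix a continuous, strictly positive definite covariance. On positive compositions, ordinary kriging of log-ratios satisfies all the axioms but S2, and it satisfies S2 as well if $p=2$. Ordinary kriging of the raw parts satisfies S1--S5, but its values are not confined to the simplex.

Matrix weights, as used in cokriging, do not escape part A. Indeed, a reflexive rule on $\BS^{p-1}$ that is affine in the data always satisfies S2. To see this, write $M_A^k=\sum_a\psi_a(\bx_a)$ with affine $\psi_a$. This sum is nonnegative, and it vanishes when all data equal the $l$th vertex, for any $l\ne k$. Each $\psi_a$ is therefore minimal at all these vertices, so it depends on $x_a^k$ only.

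\section{Compositions with a restricted range}
\label{sec:pos}

One might expect S5 to be a technical convenience in part B of the two theorems. In the plane, both statements are false without it.

\begin{theo}[A stable scheme in the plane]\label{th:con}
For every $\varepsilon>0$ there is a scheme on $\BR^2$ with $\Lambda\le3+\varepsilon$.
\end{theo}

The scheme is built in Appendix C from a nonsymmetric kernel, obtained by nesting electrical networks inside the cells of one another.

\begin{theo}[Existence for compositions]\label{th:ex}
Let $D\subset\BR^2$, and let $\Omega$ be a nonempty set of compositions such that
\[
\sup_{\bx\in\Omega}x^k<2\inf_{\bx\in\Omega}x^k,\qquad k=1,\dots,p.
\]
Then there is a rule on $\Omega$ satisfying S1--S4.
\end{theo}

\noindent\textbf{Proof.} Apply the scheme of Theorem~\ref{th:con} to each part. Then S1--S4 hold and the predicted parts add up to one. The negative weights have total mass at most $1+\varepsilon/2$. Data in $[\alpha,\beta]$ therefore give predictions at least $\alpha-(1+\varepsilon/2)(\beta-\alpha)$, which is positive if $\beta<2\alpha$ and $\varepsilon$ is small. \epr

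\section{Discussion}
\label{sec:disc}

For compositions with at least three parts, the following has been established.
\begin{itemize}
\item In dimension two or more, no reflexive, marginally stable and associative rule produces continuous maps from arbitrary compositions.
\item If the rule must depend continuously on the sites, restricting the data to an open set of compositions does not help.
\item Otherwise, in the plane, it is enough that each part vary by a factor smaller than two.
\end{itemize}
The difficulty with negative fractions met by \citet{AM} is thus, for maps, independent of least squares and of the choice of a model. Adjusting a continuous covariance can repair one data set, but no fixed choice works for all designs and data. Moving to nonsymmetric kernels or to nonlinear rules changes nothing as long as the axioms are kept.

These are worst-case statements over designs, and they are compatible with good behavior on regular ones. The scheme of Theorem~\ref{th:con} delimits the impossibility and is not proposed for practical use. Two questions remain open. We do not know whether $3$ is the best constant in the plane, since Theorem~\ref{th:lin} only gives $\Lambda>1$ for general schemes. Nor do we know whether a scheme with $\Lambda<\infty$ exists in dimension three or more.

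\subsection*{Appendix A: Proof of Theorem \ref{th:lin}, part A}

From now on $x$ and $y$ denote sites, $S=[0,1]^d$, and $|\cdot|$ applied to a subset of $\BR^2$ is its outer Lebesgue measure. We use Lebesgue's covering theorem \citep{HW}: if finitely many closed sets cover a square and none meets two opposite sides, then three of them have a common point. The next lemma is a classical type of consequence, going back to N\"obeling.

\begin{lem}\label{lem:area}
If a family of continuous real functions separates the points of a closed square $U$, then it contains two functions $f_1,f_2$ such that $|(f_1,f_2)(U)|>0$.
\end{lem}

\noindent\textbf{Proof.} By compactness, there are $f_1,\dots,f_N$ in the family and $\eta>0$ such that $\max_i|f_i(x)-f_i(y)|>\eta$ whenever $x,y$ lie on opposite sides. Suppose that all pairs have images of area zero. Then, for almost every $c\in\BR^N$, no $x$ satisfies $f_i(x)\in c_i+\eta\mathbb Z$ for two indices $i$. The preimages under $(f_1,\dots,f_N)$ of the closed cubes of the grid $c+\eta\mathbb Z^N$ contradict the covering theorem. \epr

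Suppose that all weights are nonnegative. The union of the spaces $V_A$ separates points. By Lemma~\ref{lem:area}, there are a design $O$ and $f_1,f_2\in V_O$ such that $F=(f_1,f_2)$ has $|F(S)|>0$. Let $\Delta$ be the diameter of $F(S)$. For $y\notin O$ put
\begin{equation}\label{eq:K}
K(x,y)=h_{O\cup\{y\}}(x,y).
\end{equation}
For each $\eta>0$, the sets
\[
S(\eta,n)=\{y\notin O:\ K(x,y)\ge1-\eta\text{ whenever }\|x-y\|\le1/n\}
\]
increase to $S\setminus O$. Outer measure is subadditive and continuous along increasing sequences. Hence some $S(1/2,n_0)$ contains a set $T$ of diameter at most $1/n_0$ with $\alpha=|F(T)|>0$.

Fix $\eta\in(0,1/2)$, and choose $n$ such that $T'=T\cap S(\eta,n)$ has $|F(T')|\ge\alpha/2$. For $\varepsilon>0$, take $y_1,\dots,y_N\in T'$ whose images form a maximal $\varepsilon$-separated subset of $F(T')$. Then $N\pi\varepsilon^2\ge\alpha/2$.

Let $B=O\cup\{y_1,\dots,y_N\}$. Consider the Markov chain on $B$ that moves from $y_i$ to $b$ with probability $h_{B\setminus\{y_i\}}(y_i,b)$ and stops in $O$. Because the spaces are nested, a function of $V_A$ with $A\subset B$ is harmonic for this chain at every $y_i\notin A$. In particular, $F$ evaluated along the chain is a martingale. Every step that does not end in $O$ moves it by at least $\varepsilon$. By orthogonality of the increments, the expected number of visits to $\{y_1,\dots,y_N\}$ is at most $1+\Delta^2/\varepsilon^2$.

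So the chain stops almost surely, and optional stopping shows that $K(y_j,y_i)$ is the probability of visiting $y_i$ from $y_j$. Start at $y_1$. Each $y_i$ is visited with probability at least $1/2$. If another $y_j$ lies within distance $1/n$ of $y_i$, the chain returns from $y_i$ to $y_i$ with probability at least $(1-\eta)^2$. The expected number of visits to such a $y_i$ is then at least $1/(4\eta)$. The number of $y_i$ without such a neighbor is bounded by some $N_0$ that depends only on $n$ and $d$. Therefore
\[
\frac{N-N_0}{4\eta}\le1+\frac{\Delta^2}{\varepsilon^2}.
\]
Letting $\varepsilon\to0$ gives $\alpha\le8\pi\eta\Delta^2$. This is false for small $\eta$. \epr

\subsection*{Appendix B: Proof of Theorem \ref{th:lin}, part B}

Suppose that the scheme is site-continuous and that $\|H_A\|\le L$ for all $A\supset O$. Define $K$ by \eqref{eq:K}. It is continuous in each variable, $|K|\le L$, and $K(y,y)=1$. For $A\supset O$ and $y\notin O$, let $E_A(\cdot,y)=K(\cdot,y)-H_AK(\cdot,y)$. This function belongs to $V_{A\cup\{y\}}$ and vanishes on $A$. Hence
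\begin{equation}\label{eq:E}
E_A(x,y)=E_A(y,y)\,h_{A\cup\{y\}}(x,y),\qquad y\notin A.
\end{equation}

\step{Step 1: the principal minors of $K$ are positive.}
The function
\[
e(y)=E_A(y,y)=1-\sum_{a\in A\setminus O}h_A(y,a)K(a,y)
\]
is continuous on the connected set $S\setminus A$, and it tends to $1$ as $y$ approaches $O$. To show that $e>0$, it suffices to show that its zero set is open. By \eqref{eq:E}, $e(y)=0$ means that $K(\cdot,y)\in V_A$.

Suppose that $e(y)=0$, and that $y'\to y$ along points with $e(y')\ne0$. Then $K(\cdot,y')$ is not a multiple of $K(\cdot,y)$. By \eqref{eq:E} for the design $O\cup\{y\}$, the function $w=h_{O\cup\{y,y'\}}(\cdot,y')$ is a linear combination of these two functions. So $w\in V_{A\cup\{y'\}}$, and
\[
0=w(y)=h_{A\cup\{y'\}}(y,y')+\sum_{a\in A}h_{A\cup\{y'\}}(y,a)\,w(a).
\]
Since $|w|\le L$, site-continuity makes the right side tend to $1$. This contradiction proves $e>0$.

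If the matrix of $K$ on $A\setminus O$ is invertible, the functions $K(\cdot,a)$, $a\in A\setminus O$, span the elements of $V_A$ that vanish on $O$. Adding $y$ then multiplies the determinant by the Schur complement $e(y)$. The claim follows by induction.

\step{Step 2: a two-dimensional set of sites.}
Fix $x_0\notin O$ and a closed two-dimensional square $U\subset S\setminus O$ on which $K(x_0,\cdot)\ge1/2$. For $y\in U$, divide $K(\cdot,y)$ and $E_A(\cdot,y)$ by $K(x_0,y)$, keeping the same names. Boundedness, separate continuity, \eqref{eq:E} and Step 1 are preserved, and now $K(x_0,y)=1$.

By Step 1, the functions $K(x,\cdot)$, $x\in S$, separate the points of $U$. Lemma~\ref{lem:area} gives $x_1,x_2$ such that
\[
F(y)=(K(x_1,y),K(x_2,y))\quad\text{has}\quad|F(U)|>\alpha
\]
for some $\alpha>0$. The space $C(S)$ is separable, and the set of $y\in U$ for which $K(\cdot,y)$ lies in a given closed ball of $C(S)$ is closed. We can therefore choose compact sets $U\supset Y_1\supset Y_2\supset\cdots$ with $|F(Y_j)|>\alpha$, such that $\{K(\cdot,y):y\in Y_j\}$ is covered by finitely many balls of radius $1/j$. Put $Y=\bigcap Y_j$ and $Z=F(Y)$. By compactness $Z=\bigcap F(Y_j)$, so $|Z|\ge\alpha$. The map $y\mapsto K(\cdot,y)$ from $Y$ to $C(S)$ is pointwise continuous with relatively compact range. It is thus continuous in norm.

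\step{Step 3: smoothing is bounded.}
Let $m$ be a finite positive measure on $Y$, and let $z$ be continuous with $|z|\le1$ on the support of $m$. We claim that there is $f\in C(S)$ with
\begin{equation}\label{eq:ridge}
f(x)=\int K(x,y)\,(z(y)-f(y))\,m(dy),\qquad |f|\le L.
\end{equation}
Suppose first that $m$ has finite support $A$, and let $J$ be the diagonal matrix with entries $1/m_a$. Then $f(x)=K_{xA}(K_{AA}+J)^{-1}z$ solves the equation. Write this as a ratio of a bordered determinant to $\det(K_{AA}+J)$, and expand both in the entries of $J$. We obtain
\[
f(x)=\frac{\sum_{B\subset A}\omega_B\,K_{xB}K_{BB}^{-1}z_B}{\sum_{B\subset A}\omega_B},
\qquad \omega_B=\det K_{BB}\prod_{b\in B}m_b>0,
\]
where $\omega_\emptyset=1$ and the empty set contributes $0$ to the numerator. For symmetric kernels this identity is familiar from determinantal sampling \citep{DM}. Each $K_{xB}K_{BB}^{-1}z_B$ is the interpolant of the data $z$ on $B$ and $0$ on $O$. Hence $|f|\le L$.

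A general $m$ is a weak limit of finitely supported measures on its support. The corresponding solutions are equicontinuous by Step 2, and a uniform limit point satisfies \eqref{eq:ridge}.

\step{Step 4: jumps across thin strips.}
Choose a Borel right inverse of $F:Y\to Z$. We use it to regard functions on $Y$ as functions on $Z$, extended by zero, and to carry measures from $Z$ to $Y$. Norms $\|\cdot\|_q$ refer to area on $Z$. Let $Z$ lie in the disc of radius $\rho$ about the origin.

For a unit vector $u$ and $t\in\BR$, let $m_{u,t}$ be length measure on $Z\cap\{\zeta:u\cdot\zeta=t\}$. For $0<\varepsilon<1$, put
\[
\Delta_\varepsilon\varphi(u,t)=\int\varphi\,dm_{u,t+\varepsilon}-\int\varphi\,dm_{u,t}.
\]
Let $|t|\le\rho+1$ and $m=m_{u,t}+m_{u,t+\varepsilon}$. The function $z=(2/\varepsilon)(u\cdot F-t-\varepsilon/2)$ equals $-1$ and $1$ on the two lines. Let $f$ solve \eqref{eq:ridge} for the measure $(\gamma/\varepsilon)m$, where $\gamma>0$. Then
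\[
u_1f(x_1)+u_2f(x_2)-(t+\varepsilon/2)f(x_0)=\frac\gamma2\int z\,(z-f)\,dm.
\]
The left side is bounded by $(\rho+4)L$. With $C_0=2(\rho+4)L$, this gives
\begin{equation}\label{eq:jump}
\Delta_\varepsilon f(u,t)\ge m(Y)-C_0/\gamma.
\end{equation}
The integral of $m(Y)$ over $u$ and $|t|\le\rho+1$ is $4\pi|Z|$. We fix $\gamma$ so large that the right side of \eqref{eq:jump} has integral at least $2\pi|Z|$. Below, $C$ denotes constants that depend only on the objects fixed so far, and not on $\varepsilon,u,t$.

\step{Step 5: expansion along random sites.}
Let $\mu$ be normalized area on $Z$, carried to $Y$. Draw $b_1,b_2,\dots$ independently from $\mu$. They are almost surely distinct. Set
\[
B_j=O\cup\{b_1,\dots,b_j\},\quad h_j=h_{B_j}(\cdot,b_j),\quad E_j=E_{B_j},\quad \kappa_j=|E_{j-1}(b_j,\cdot)|.
\]
By exchangeability, $\BE|h_j(x)|\le L/j$ for every $x$. Since $|h_j|\le L$,
\begin{equation}\label{eq:h}
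\BE\|h_j\|_2^2\le C/j.
\end{equation}
The functions $K(\cdot,b_i)$, $i\le j$, belong to $V_{B_j}$, so
\[
|E_j(y,y)|\le(1+L)\min_{i\le j}\|K(\cdot,y)-K(\cdot,b_i)\|_\infty.
\]
Let $y$ be a further independent draw from $\mu$. For each $\delta>0$, the probability that this minimum exceeds $\delta$ decays exponentially in $j$, because the functions $K(\cdot,y)$ fall into finitely many classes of diameter at most $\delta$. By \eqref{eq:E} and exchangeability, $\BE|E_j(x,y)|$ is at most $(1+L)L\delta/(j+1)$ plus an exponentially small term, uniformly in $x$. Hence
\begin{equation}\label{eq:kappa}
\BE\iint|E_j|\,d\mu\,d\mu=o(1/j),\qquad \BE\|\kappa_j\|_1=o(1/j).
\end{equation}

The function $f$ of Step 4 vanishes on $O$, so it has the Newton expansion
\[
f=\sum_{j=1}^kc_jh_j+(f-H_{B_k}f),\qquad c_j=(f-H_{B_{j-1}}f)(b_j).
\]
We have $|c_j|\le(1+L)L$. Also, \eqref{eq:ridge} gives $|f-H_{B_j}f|(x)\le C\varepsilon^{-1}\int|E_j(x,y)|\,m(dy)$. Inserting these bounds in \eqref{eq:jump} eliminates $f$:
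\begin{equation}\label{eq:main}
m(Y)-\frac{C_0}{\gamma}\le C\sum_{j=1}^k\min\Big\{1,\frac1\varepsilon\int\kappa_j\,dm\Big\}\,|\Delta_\varepsilon h_j|
+\frac C\varepsilon\iint|E_k|\,dm\,dm.
\end{equation}

\step{Step 6: summation over strips and scales.}
We take $\varepsilon=\varepsilon_i=2^{-i}$ in \eqref{eq:main}, integrate over $u$ and $|t|\le\rho+1$, sum over $i=1,\dots,I$, and take expectations. The left side is at least $2\pi|Z|I$.

For the first term on the right, we use the smoothing property of the Radon transform \citep{Natterer}. The Fourier transform of $t\mapsto\int\varphi\,dm_{u,t}$ is $\tau\mapsto\hat\varphi(\tau u)$. By Plancherel's formula,
\[
\sum_i\frac1{\varepsilon_i}\iint|\Delta_{\varepsilon_i}\varphi|^2\,dt\,du
=\frac1\pi\int_{\BR^2}\sum_i\frac{|e^{\mathrm i\varepsilon_i\|\xi\|}-1|^2}{\varepsilon_i\|\xi\|}\,|\hat\varphi(\xi)|^2\,d\xi\le C\|\varphi\|_2^2.
\]
Next, $\sum_i\varepsilon_i\min\{1,r/\varepsilon_i\}^2\le4r$ for all $r\ge0$. Treating the two lines separately and translating $t$, we get
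\[
\sum_i\varepsilon_i\iint\min\Big\{1,\frac1{\varepsilon_i}\int\kappa_j\,dm\Big\}^2dt\,du\le C\|\kappa_j\|_1.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:h} and \eqref{eq:kappa}, the first term contributes at most
\[
C\sum_{j\le k}\big(\BE\|\kappa_j\|_1\;\BE\|h_j\|_2^2\big)^{1/2}=o(\log k),
\]
uniformly in $I$.

For the second term, let $s\in\{0,\pm\varepsilon\}$. A change to polar coordinates shows that the measure $\iint m_{u,t}\otimes m_{u,t+s}\,dt\,du$ on $Z\times Z$ has density
\[
2\,(\|\zeta-\zeta'\|^2-s^2)^{-1/2}\quad\text{for }\|\zeta-\zeta'\|>|s|,
\]
and zero elsewhere. This density is bounded in $L^{3/2}(Z\times Z)$, uniformly in $s$. Since $|E_k|\le C$, \eqref{eq:kappa} shows that the expected $L^3$ norm of $E_k$ is at most $Ck^{-1/3}$. By H\"older's inequality, the second term contributes at most $C2^Ik^{-1/3}$.

With $k=8^I$, we conclude that $2\pi|Z|I\le o(I)+C$. This is false for large $I$. \epr

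\subsection*{Appendix C: Proof of Theorem \ref{th:con}}

It suffices to work on the open unit disc $\BD$, which is homeomorphic to $\BR^2$. In this appendix, $c$ and the constants implied by $O(\cdot)$ are absolute.

We use standard facts on electrical networks \citep[Chapter 2]{LP}. Edges are uniform wires, so that the random walk can start or stop at any point of an edge, after subdivision. Let $r(\cdot,\cdot)$ be effective resistance. Let $G(x,y)$ be the voltage at $x$ when a unit current flows from $y$ to infinity. Then $G(y,y)=r(y,\infty)$, $G(x,y)=G(y,x)=\BP_x(\text{hit }y)\,G(y,y)$, and
\begin{equation}\label{eq:res}
\BP_x(\text{hit }B\text{ before }y)\le r(x,y)/r(y,B),
\end{equation}
where $B$ may be infinity.

\step{Step 1: a network in the disc.}
Fix a small $\varepsilon>0$. We choose integers $R$, $m$ and $\ell$ in this order, each large in terms of $\varepsilon$ and of the previous ones.

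In the central disc $\{\|x\|\le1/2\}$, draw the image of the $m\times m$ square grid under a fixed bi-Lipschitz map that has constant speed on the boundary. For $j\ge1$, \emph{ring $j$} is the set $\{1-2^{-j}\le\|x\|<1-2^{-j-1}\}$. Cut it by circles into $\ell8^j$ annuli of equal width. Cut it also by $2^{j+1}m$ equally spaced rays. These start at the boundary vertices of the grid if $j=1$, and include the continuations of the previous rays if $j>1$. The central disc is counted as part of ring $1$. Each edge of ring $j$ receives resistance $8^{-j}$.

Call this network $\Gamma$. Its degrees are at most $4$, and adjacent resistances differ by a factor at most $8$. The components $C$ of $\BD\setminus\Gamma$ are called \emph{cells}. They are Jordan domains with at most five edges. Choose a vertex $y_C$ on each $\partial C$, and let $N(C)\subset\Gamma$ be the ball of graph radius $R$ about $y_C$. Fix a vertex $o$ in the central disc.

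For $y$ in ring $j$, shorting the circles gives $G(y,y)\ge2^{-j-1}\ell/m$. A unit flow that spreads along a circle and then goes outward uniformly gives $G(y,y)=O(4^{-j}m+2^{-j}\ell/m)$. Thus $G$ is finite, and $G(x,y)\le G(x,x)\to0$ as $\|x\|\to1$. We can arrange the following properties.
\begin{enumerate}
\item[N1] From $o$, the walk hits any given $y\in\Gamma$ with probability at least $1-\varepsilon$.
\item[N2] For $x,x'\in\partial C$, the walk from $x$ leaves $N(C)$ before hitting $x'$ with probability at most $\varepsilon$.
\item[N3] A harmonic function $b$ on $\BD$ oscillates by at most $\varepsilon\sup|b|$ on $C\cup N(C)$.
\end{enumerate}
For N1, note that the walk meets every circle. A point $y$ of ring $j$ is within resistance $O(4^{-j}m)$ of $o$ or of all points of some circle. By \eqref{eq:res}, it is missed with probability $O(m^2/\ell)$.

For N2, let $C$ lie in ring $j$. A ball of graph radius $\varrho\in[1,2R]$ about $x'$ has $O(\varrho^2)$ edges, each of resistance at least $8^{-j-1}$. Dirichlet's principle, with the logarithm of the distance as test function, gives $r(x',\Gamma\setminus N(C))\ge c\,8^{-j}\log R$. Since $r(x,x')\le5\cdot8^{-j}$, \eqref{eq:res} applies.

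For N3, the set $C\cup N(C)$ has diameter $O(2^{-j}R/m)$ and is at distance at least $2^{-j-2}$ from $\partial\BD$. The gradient estimate for harmonic functions gives the claim.

We shall make a finite set $A_\Gamma\subset\Gamma$ absorbing. For finitely many cells $C$, we shall also join $y_C$ to an absorbing \emph{terminal} by a wire of conductance at most $16/G(o,y_C)$. Whatever these choices, the following holds for large $\ell$.
\begin{enumerate}
\item[N4] From $\partial C$, the walk reaches a terminal before leaving $N(C)$ with probability at most $\varepsilon$.
\item[N5] From any point, the probability of ending at the terminal of some cell $C$ with $N(C)\cap A_\Gamma\ne\emptyset$ is at most $\varepsilon$.
\end{enumerate}
To see this, count steps between vertices of the undivided network. By N1 and the lower bound on $G$, each step leads to a terminal with probability $O(m/\ell)$. Each neighbor is chosen with probability at least $1/32$. From any vertex of $N(C)$, there is a path of at most $2R+2$ steps that leaves $N(C)$. From any vertex $y_C$ as in N5, there is a path of at most $R+1$ steps that meets $A_\Gamma$. In both cases the expected number of visits to the vertices concerned is bounded in terms of $R$ alone, which proves N4 and N5.

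\step{Step 2: the kernel.}
For $x,y\in\Gamma$, put $g(x,y)=G(x,y)/G(o,y)$. Extend $g(\cdot,y)$ harmonically into each cell. It is continuous on $\BD$ and tends to $0$ at $\partial\BD$. By N1 and N2,
\[
0\le g\le(1-\varepsilon)^{-1},\quad g(o,y)=1,\quad g(y,y)\ge1,\quad g(\cdot,y_C)\ge1-\varepsilon\text{ on }C.
\]
Take positive $\varepsilon_0,\varepsilon_1,\dots$ with a small sum $\sigma$. Let $\Gamma_n,o_n,g_n$ correspond to $\varepsilon_n$. For each cell $C$ of $\Gamma_n$, fix a conformal bijection $\phi_C:C\to\BD$. Define
\[
K_n(x,y)=
\begin{cases}
g_n(x,y),& y\in\Gamma_n,\\
g_n(x,y_C)+\frac18K_{n+1}(\phi_Cx,\phi_Cy),& y\in C,
\end{cases}
\]
where the last term is zero for $x\notin C$. Unfolding the recursion gives a uniformly convergent series. So $K_n(\cdot,y)$ is continuous and tends to $0$ at $\partial\BD$, and
\[
0\le K_n\le2,\qquad K_n(y,y)\ge1/2,\qquad K_n(o_n,y)=1.
\]
Through the maps $\phi_C$, each cell is divided into cells of the next generation. By N3 applied to the inverse conformal maps, diameters shrink geometrically from one generation to the next. A design therefore has a finite \emph{depth}, the first generation in which no cell contains two of its points. Singletons have depth $0$.

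\step{Step 3: interpolation at one level.}
Let $\alpha_n=C_1\sum_{k\ge n}\varepsilon_k$, where $C_1$ is a large absolute constant and $\sigma$ is so small that $\alpha_0\le1$. We prove the following for all $n$ and all designs $A$, by induction on the depth.
\begin{quote}
$(*)$ The matrix of $K_n$ on $A$ is invertible. For $f=\sum_{y\in A}\theta_yK_n(\cdot,y)$, write $\nu f=f(o_n)=\sum\theta_y$, and regard $\nu$ as a signed measure on $A$. Its mass $\kappa=\nu1$ lies in $[1/2,2]$, and its total variation is at most $(1+\alpha_n)\kappa$.
\end{quote}
For a singleton, $\nu=\delta_y/K_n(y,y)$, and $(*)$ holds.

Now assume $(*)$ at level $n+1$ for all nonempty sets $\phi_C(A\cap C)$. Let $\nu_C$ be the corresponding measure, carried back to $A\cap C$, let $\kappa_C$ be its mass, and put $\bar\nu_C=\nu_C/\kappa_C$. We drop the index $n$ from $\Gamma$, $o$, $g$ and $\varepsilon$. For arbitrary $\theta$, the first-level part of $f$ is
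\[
u=\sum_{y\in A\cap\Gamma}\theta_y\,g(\cdot,y)+\sum_Cq_C\,g(\cdot,y_C),\qquad q_C=\sum_{y\in A\cap C}\theta_y.
\]
On $\Gamma$ we have $f=u$. On $C$, the function $8(f-u)$ is a combination of the next kernel with the same coefficients. Hence
\[
q_C=8\nu_C(f-u)=8\kappa_C\,(\zeta_C-u(y_C)),\quad\text{where }\zeta_C=\bar\nu_Cf+\bar\nu_C(u(y_C)-u).
\]
The current that $u$ receives at $y_C$ from this term is $q_C/G(o,y_C)$. It is thus the current in a wire of conductance $8\kappa_C/G(o,y_C)$ from a terminal held at voltage $\zeta_C$. Make $A_\Gamma=A\cap\Gamma$ and the terminals absorbing. Let $\pi_x$ be the absorption distribution of the walk from $x$, and $p(x)\le1$ its mass. Since $u$ vanishes at infinity,
\[
u(x)=\sum_{y\in A_\Gamma}\pi_x(y)f(y)+\sum_C\pi_x(C)\,\zeta_C.
\]
This remains true inside the cells if $\pi_x$ is extended harmonically in $x$. Define
\[
P_x=\sum_{y\in A_\Gamma}\pi_x(y)\delta_y+\sum_C\pi_x(C)\,\bar\nu_C.
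\]
This measure has mass $p(x)$ and total variation at most $(1+\alpha_{n+1})p(x)$.

Let $W$ be the largest of $\max_A|f|$ and the $|\zeta_C|$, so that $|u|\le W$. If $N(C)$ misses $A_\Gamma$, then N2 and N4 show that $u$ oscillates by at most $4\varepsilon W$ on $\partial C$, hence on its closure $\bar C$. The other cells have total $\pi_x$-mass at most $\varepsilon$, by N5. Therefore $|u(x)-P_xf|\le12\varepsilon W$. It follows that
\[
W\le2\max_A|f|+4\sup|u|\le10\max_A|f|+48\varepsilon W.
\]
For small $\varepsilon$ we obtain
\begin{equation}\label{eq:level}
u(x)=P_xf+O\big(\varepsilon\max_A|f|\big).
\end{equation}

If $f=0$ on $A$, then $u=0$. By the induction hypothesis, $\theta$ vanishes on each $A\cap C$. It then vanishes on $A_\Gamma$ too, since a zero voltage carries no current. So the matrix is invertible.

Next, $p(o)\ge3/4$. If $A_\Gamma\neq\emptyset$, this follows from N1. Otherwise, take a cell $C$ that meets $A$. By N1, the walk reaches $y_C$ or is absorbed earlier with probability at least $1-\varepsilon$. From $y_C$, it escapes to infinity with probability at most $1/(1+8\kappa_C)\le1/5$.

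Finally, $\nu f=u(o)$, so \eqref{eq:level} shows that $\nu-P_o$ has total variation $O(\varepsilon)$. Hence $\kappa\in[1/2,2]$, and the total variation of $\nu$ is at most $(1+\alpha_{n+1}+O(\varepsilon))\kappa$. This proves $(*)$. In particular, \eqref{eq:level} holds for every design at every level.

\step{Step 4: passing to the next level.}
Keep the notation of Step 3. Let $b$ be harmonic on $\BD$, with $|b|\le M$ and oscillation at most $\beta$. Suppose that $z=b+f$ satisfies $|z|\le1$ on $A$. The function $b'=b+u$ is harmonic in each cell. We claim that
\begin{align}
|b'|&\le\max\{M,\ 1+\alpha_0+\beta\}+O(\varepsilon(1+M)),\label{eq:M}\\
\operatorname*{osc}_Cb'&\le2+2\alpha_0+O(\varepsilon(1+M))\quad\text{for every cell }C.\label{eq:B}
\end{align}
Put $Q(x)=\sum_y\pi_x(y)b(y)+\sum_C\pi_x(C)b(y_C)$. By \eqref{eq:level} and N3,
\[
b'(x)=P_xz+b(x)-Q(x)+O(\varepsilon(1+M)).
\]
We have $|P_xz|\le(1+\alpha_0)p(x)$ and $|b(x)-Q(x)|\le(1-p(x))M+p(x)\beta$. This gives \eqref{eq:M}.

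For \eqref{eq:B}, by N3 and the maximum principle it suffices to show that $Q$ oscillates by $O(\varepsilon M)$ on $\partial C$. Let $x,x'\in\partial C$, and put $s=Q(x)-b(y_C)$ and $s'=Q(x')-b(y_C)$. By N2, outside an event of probability $\varepsilon$, the walk from $x$ either hits $x'$ or is absorbed before leaving $N(C)$. In the second case, the value of $b$ that it contributes to $Q$ is within $\varepsilon M$ of $b(y_C)$. The same holds with $x$ and $x'$ exchanged. So there are $\lambda,\lambda'\in[0,1]$ with
\[
|s-\lambda s'|\le\delta,\qquad|s'-\lambda's|\le\delta,\qquad\delta=3\varepsilon M.
\]
Say $s\le s'$. If $s\ge0$, then $s'\le s+\delta$. If $s'\le0$, then $s\ge s'-\delta$. Otherwise $-\delta\le s<0<s'\le\delta$. In every case $|s-s'|\le2\delta$, which proves \eqref{eq:B}.

\step{Step 5: the scheme.}
Define
\[
V_A=\Big\{b_0+\sum_{y\in A}\theta_yK_0(\cdot,y):\ b_0\in\BR,\ \sum_{y\in A}\theta_y=0\Big\}.
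\]
These spaces are nested, consist of continuous functions and contain the constants. By $(*)$, any data $z$ on $A$ have exactly one interpolant $H_Az$ in $V_A$, and $b_0=\nu z/\kappa$. So they define a scheme.

Let $|z|\le1$. Step 4 applies at level $0$ with $b=b_0$, $M_0=1+\alpha_0$ and $\beta_0=0$. On a cell $C$ that meets $A$, the interpolant is $b'+(f-u)$. After transport by $\phi_C$, it has the form required by Step 4 at the next level. Along any nested sequence of such cells we obtain
\begin{align*}
M_{n+1}&\le\max\{M_n,\ 1+\alpha_0+\beta_n\}+O(\varepsilon_n(1+M_n)),\\
\beta_{n+1}&\le2+2\alpha_0+O(\varepsilon_n(1+M_n)).
\end{align*}
Since $\alpha_0=O(\sigma)$, induction gives $M_n\le3+O(\sigma)$ for all $n$, provided $\sigma$ is small.

Consider a point $x$. If at some level it lies on the network or in a cell without data, then $H_Az(x)$ is the value of $b'$ at that level. Otherwise $H_Az(x)$ is the limit of these values, because the remainder at level $n$ is at most $2\cdot8^{-n-1}\sum|\theta_y|$. Hence $\Lambda\le3+O(\sigma)$, and $\sigma$ can be taken arbitrarily small. \epr

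\end{document}
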